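# Smoothed complexity of perspective branch-and-bound for optimization with semicontinuous variables and cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of branch-and-bound nodes needed to solve two classes of cardinality constrained problems exactly. Only the linear part of the objective is random, and the cardinality bound is proportional to the dimension $n$.

The first class has semicontinuous variables coupled through a fixed number of linear forms. We assume boundedness, incoherence, budget and Slater conditions, and Gaussian costs. Outside an event of exponentially small probability, the perspective relaxation has gap $O(1/n)$ and the best-bound tree has expected size bounded independently of $n$. The standard formulation of the same instances needs $2^{\Omega(n)}$ nodes.

The second class has on/off variables of unrestricted sign, random fixed charges, Gaussian costs with a suitably bounded mean, and an arbitrary Hessian $Q\succeq I$. With a branching order computed from $Q$, at most $e^{O(d)}(n/\eta)^2$ nodes are needed with probability $1-\eta$, where $d=1+\operatorname{tr}(I-Q^{-1})$. The exponential dependence on $d$ is necessary for this relaxation. All constants depend on the noise level.

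## 1. Introduction

We study the exact solution of

$$
\begin{aligned}
\mathrm{(P)}\qquad \min\quad & f(x)\\
\text{s.t.}\quad & x\in X,\qquad \|x\|_0\le K,\\
& x_i\in\{0\}\cup[a_i,b_i],\quad i=1,\dots,n,
\end{aligned}
$$

where $f$ and $X$ are convex and $0<a_i<b_i$. We also study a variant in which a fixed charge takes the place of the bounds. Such problems describe portfolios with buy-in thresholds, sparse regression and the commitment of generators. They are NP-hard [5], and an equally weighted portfolio version is NP-hard with a single risk factor [14].

Frangioni and Gentile [12] strengthened the continuous relaxation of (P) by perspective functions. Cui et al. [9] applied this to factor models, and Hazimeh, Mazumder and Saab [15] used it to solve very large regression problems. Bai, Liang and Yang [2] considered branch-and-bound too slow for large instances and proposed the splitting method SSAL, for which they gave a conditional stationarity theorem. In their experiments the running time of the standard formulation grew very quickly with $n$, whereas the perspective formulation stayed within a factor of about 20 of SSAL. This suggests asking whether the perspective tree has to grow with $n$ at all.

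Several results explain why the relaxation is good. Askari, d'Aspremont and El Ghaoui [1] and Dubois-Taine and d'Aspremont [11] obtained approximate solutions from the Shapley–Folkman lemma. Pilanci, Wainwright and El Ghaoui [19] proved exactness for random designs with a planted sparse signal. Gao and Li [13] solved the cardinality constrained quadratic program in polynomial time when the Hessian is a multiple of the identity *minus* a positive semidefinite matrix of fixed rank. Factor models have the opposite sign.

The closest results on tree size concern binary linear programs with a random constraint matrix and a fixed number $m$ of rows. Dey, Dubey and Molinaro [10] obtained polynomial bounds by counting points of small reduced cost. Borst, Dadush, Huiberts and Tiwari [6] obtained bounds of the form $n^{O(m)}\exp(O(\sqrt{n\cdot\mathrm{gap}}))$. In both, the degree of the polynomial grows with $m$. We follow their plan of combining a gap estimate with a count of nearly optimal points, but our Hessians and constraints are deterministic. We prove three things.

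1. If the linear costs are independent with densities at most $\varphi$, and all $a_i\ge a$, then (P) has at most $\exp(4\sqrt{\varphi n\varepsilon/a})$ $\varepsilon$-optimal supports in expectation. This needs no convexity (Theorem 3.1).
2. For the factor model (P1), under conditions (A1)–(A4) below, the perspective tree has at most $t$ nodes with probability at least $1-C/t-Ce^{-n/C}$, whichever fractional variables are branched on (Theorem 4.1). The standard formulation needs $2^{\Omega(n)}$ nodes (Theorem 5.1).
3. For the subset selection problem (P2), under conditions (B1)–(B2), a fixed branching order gives at most $e^{Cd}(n/\eta)^2$ nodes with probability $1-\eta$ (Theorem 4.5). Nothing is assumed about the rank, the condition number or the eigenvectors of $Q\succeq I$. The tree is thus polynomial whenever $d=O(\log n)$. There are instances that need $2^{\Omega(d)}$ nodes (Theorem 5.2).

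Both models require $K$ to be proportional to $n$, and our constants do not depend polynomially on the inverse noise level. Problem (P2) has no thresholds or sign constraints. The portfolio tests of [2], which have $K=10$ and a further quadratic constraint, are not covered. We count exactly solved convex relaxations, not bit operations.

Section 2 introduces the two models. Section 3 counts nearly optimal supports. Section 4 states the algorithm and bounds its tree. Section 5 gives the lower bounds, and Section 6 concludes.

### 1.1. Notation

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $A_i$ for the $i$th column of $A$, and $t_+=\max\{t,0\}$. The vector $\gamma$ is standard Gaussian in $\mathbb R^n$. Put

$$Z=\{z\in[0,1]^n: e^Tz\le K\}.$$

An entry of $z$ is *fractional* if it lies in $(0,1)$. The optimal value is $v^*$, and the value of the perspective relaxation is $v_0$. The letter $C$ denotes positive constants that may change from line to line and depend only on the parameters listed for the model.

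## 2. Examples of Applications

### 2.1. Portfolio selection problem

Let $x$ be $n$ times the vector of portfolio weights. A mean-variance problem under a factor model has the form

$$
\mathrm{(P1)}\qquad \min\ \sum_{i=1}^n f_i(x_i)+H(x)\quad\text{s.t.}\quad \|x\|_0\le K,\quad x_i\in\{0\}\cup[a_i,b_i].
$$

Here $0<K<n$, $f_i(t)=\frac12q_it^2-c_it$, and $H(x)=h(Ax)$ with $A\in\mathbb R^{m\times n}$. The closed convex function $h:\mathbb R^m\to[0,\infty]$ contains the factor risk and the side constraints. Let $\bar Y=\{x:0\le x_i\le b_i,\ \sum_i x_i/b_i\le K\}$. We assume the following, with fixed positive parameters $m,q_-,q_+,a,b,\delta,\nu,\Lambda,\sigma$.

- **(A1)** $q_-\le q_i\le q_+$, $\ a_i\ge a$, and $\ \delta+\max\{a_i,\sqrt{q_+/q_-}\,n/K\}\le b_i\le b$.
- **(A2)** $AA^T=I$ and $\|A_i\|^2\le\nu/n$ for all $i$.
- **(A3)** $H(x)<\infty$ implies $e^Tx\le n$. Some $x^\circ$ satisfies $x^\circ+[-\delta,\delta]^n\subset\bar Y$ and $H(x^\circ)\le\Lambda n$.
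- **(A4)** $c=\bar c+\sigma\gamma$ with $\|\bar c\|_\infty\le\Lambda$.

Condition (A1) says that the caps leave room above the average position $n/K$. Condition (A2) holds after a change of basis if the loadings and constraint coefficients are bounded and their Gram matrix divided by $n$ is uniformly positive definite. In tracking a diversified admissible benchmark $x^\circ$ one has $H(x^\circ)=0$, however strong the factors are.

### 2.2. Subset selection problem

The second model is

$$
\mathrm{(P2)}\qquad \min\ \tfrac12x^TQx-c^Tx+\kappa^Tz\quad\text{s.t.}\quad x_i(1-z_i)=0,\quad z\in Z\cap\{0,1\}^n,
$$

where $Q=I+A^TA$ and $A$ is now *any* matrix with $n$ columns. Ridge regression with response $y$ corresponds to $c=A^Ty$. We assume the following, with fixed positive parameters $\beta,\Lambda,\sigma,\varphi$.

- **(B1)** $\beta n\le K\le n$, and $c=\bar c+\sigma\gamma$ with $\bar c^TQ^{-1}\bar c\le\Lambda n$.
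- **(B2)** The charges $\kappa_i\in[0,1]$ have densities at most $\varphi$, and $\kappa_1,\dots,\kappa_n,c$ are independent.

For $\bar c=A^Ty$, the last part of (B1) follows from $\|y\|^2\le\Lambda n$. The *effective dimension* is

$$d=1+\operatorname{tr}(I-Q^{-1}).$$

It is at most $1+\operatorname{rank}A$, and it can be small when $A$ has full rank.

## 3. The number of nearly optimal supports

The isolation lemmas of Beier and Vöcking [4] and of Röglin and Teng [20] show that the few best solutions of a perturbed binary program are well separated. The next theorem bounds the number of all nearly optimal supports.

**Theorem 3.1.** *Let $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, with a nonempty bounded domain contained in $(\{0\}\cup[a,\infty))^N$, where $a>0$. Let $c_1,\dots,c_N$ be independent with densities at most $\varphi$. Let $\mathcal N(\varepsilon)$ be the family of supports of the $\varepsilon$-minimizers of $f(x)-c^Tx$. Then*

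$$\mathbb E|\mathcal N(\varepsilon)|\le\exp\big(4\sqrt{\varphi N\varepsilon/a}\big).$$

*Proof.* A family *shatters* a set $T$ if each subset of $T$ is the intersection of $T$ with a member of the family. By Pajor's lemma [18], a family of subsets of a finite set shatters at least as many sets as it has members.

Fix $T$ with $|T|=k$, and fix the costs outside $T$. Suppose that $\mathcal N(\varepsilon)$ shatters $T$ for two cost vectors $c$ and $c'$. Put $U=\{i\in T:c_i>c_i'\}$. Choose an $\varepsilon$-minimizer $x'$ for $c'$ whose support meets $T$ in $U$. Choose an $\varepsilon$-minimizer $x$ for $c$ whose support meets $T$ in $T\setminus U$. Adding the two optimality inequalities gives

$$2\varepsilon\ge(c-c')^T(x'-x)\ge a\|c-c'\|_1.$$

So the values of $c_T$ for which $T$ is shattered lie in an $\ell_1$ ball of radius $2\varepsilon/a$. Its volume is $(4\varepsilon/a)^k/k!$. Therefore

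$$\mathbb E|\mathcal N(\varepsilon)|\le\sum_k\binom Nk\frac{(4\varphi\varepsilon/a)^k}{k!}\le\sum_k\frac{(4\varphi N\varepsilon/a)^k}{k!^2}.$$

The claim follows from $\sum_ks^k/k!^2\le e^{2\sqrt s}$. ∎

The square root cannot be improved. If $f=0$ on $\{0,1\}^N$, the $c_i$ are uniform on $[-1,1]$, and $\varepsilon\le1$, then the expectation equals $\sum_k\binom Nk\varepsilon^k/k!$.

## 4. Branch-and-bound algorithm

We first describe the relaxations and the algorithm. We then analyze (P1), construct a branching order for (P2), and analyze (P2).

### 4.1. The convex subproblems

The perspective relaxation of (P1) is

$$
\mathrm{(R1)}\qquad\min\ \sum_iz_if_i(t_i)+H(x)\quad\text{s.t.}\quad x_i=z_it_i,\quad t_i\in[a_i,b_i],\quad z\in Z.
$$

It is convex in $(x,z)$.

For (P2), replace $\|x\|^2$ by $\sum_ix_i^2/z_i$ and eliminate $x$ by duality, as in [19]. The relaxation becomes the minimization over $Z$ of the smooth convex function

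$$F(z)=\kappa^Tz-\frac12\min_u\Big\{\|u\|^2+\sum_iz_i(c_i-A_i^Tu)^2\Big\}.\tag{4.1}$$

Let $u(z)$ be the minimizer, and put

$$t_i(z)=c_i-A_i^Tu(z),\qquad M(z)=I+\sum_iz_iA_iA_i^T,\qquad \tau_i(z)=z_iA_i^TM(z)^{-1}A_i.$$

Let $z,z'\in[0,1]^n$, $t=t(z)$ and $g=\sum_i(z_i'-z_i)t_iA_i$. Since $u(z)=\sum_iz_it_iA_i$, completing the square in (4.1) gives

$$F(z')=F(z)+\sum_i(z_i'-z_i)\big(\kappa_i-\tfrac12t_i^2\big)+\tfrac12g^TM(z')^{-1}g.\tag{4.2}$$

In particular $\partial F/\partial z_i=\kappa_i-t_i^2/2$. Comparison with $z=e$ gives

$$\|u(z)\|^2+\sum_iz_it_i^2\le c^TQ^{-1}c,\qquad\sum_i\tau_i(z)=\operatorname{tr}\big(I-M(z)^{-1}\big)\le d.\tag{4.3}$$

A *node* fixes some entries of $z$ at $0$ or $1$. Its *bound* is the value of the relaxation under these fixings.

> **Algorithm 1 (best-bound search).**
> 1. Start with the root as the only open node.
> 2. Select an open node of least bound and an optimal solution of its relaxation.
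> 3. If its vector $z$ is integral, return this solution.
> 4. Otherwise choose an unfixed index $i$, replace the node by its children $z_i=0$ and $z_i=1$, and go to step 2.

Some open node always contains an optimal solution. Hence every selected node has bound at most $v^*$, and the output is optimal.

### 4.2. Complexity analysis for problem (P1)

**Theorem 4.1.** *Assume (A1)–(A4) and $n\ge C$. There is a random variable $\mathcal T$ with $\mathbb E\mathcal T\le C$ such that, with probability at least $1-Ce^{-n/C}$:*

1. *$v^*-v_0\le C/n$;*
2. *every run of Algorithm 1 on (R1) that branches only on fractional variables creates at most $\mathcal T$ nodes.*

The idea is that the error made in rounding a few variables can be spread over many positions lying strictly between their bounds. This has no first-order cost. We need two lemmas.

**Lemma 4.2.** *(a) Let $G$ be closed and convex with domain $\bar Y$ and $|G|\le Cn$ there. Let $x^*$ minimize $G+H$. Then some $\lambda\in\partial H(x^*)$ satisfies $-\lambda\in\partial G(x^*)$, $\lambda\in\operatorname{range}A^T$ and $\|\lambda\|_\infty\le L$, where $L$ is a constant.*

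*(b) Let $U_i\subset[0,b]$ be deterministic intervals of a constant length $\zeta>0$. There is a constant $p>0$ such that, with probability at least $1-Ce^{-n/C}$, every $\lambda\in\operatorname{range}A^T$ with $\|\lambda\|_\infty\le L$ satisfies*

$$\sum_{i\in\Gamma(\lambda)}A_iA_i^T\succeq pI,\qquad\text{where }\ \Gamma(\lambda)=\{i:(c_i-\lambda_i)/q_i\in U_i\}.$$

*Proof.* (a) Since $x^\circ\in\operatorname{int}\bar Y\cap\operatorname{dom}H$, the subdifferential sum rule provides $\lambda$. It lies in the range of $A^T$ because $H$ is constant along $\ker A$. Add the subgradient inequalities for $G$ at $x=x^\circ-\delta\operatorname{sign}\lambda$ and for $H$ at $x^\circ$. This gives

$$\delta\|\lambda\|_1\le G(x)+H(x^\circ)-G(x^*)-H(x^*)\le Cn.$$

Now $\lambda=A^TA\lambda$, and the entries of $A^TA$ have absolute value at most $\nu/n$. So $\|\lambda\|_\infty\le C$.

(b) The admissible $\lambda$ form a ball in an $m$-dimensional normed space. They therefore have a $(q_-\zeta/4)$-net of constant size in the maximum norm. For a net point $\lambda$, let $\xi_i$ indicate that $(c_i-\lambda_i)/q_i$ lies in the middle half of $U_i$. These indicators are independent, with means at least some constant $2p>0$.

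The entries of $A_iA_i^T$ are bounded by $\nu/n$. Hoeffding's inequality, applied to each entry, gives $\sum_i\xi_iA_iA_i^T\succeq pI$ except with probability $Ce^{-n/C}$. If $\xi_i=1$, then $i\in\Gamma(\lambda')$ whenever $\|\lambda'-\lambda\|_\infty\le q_-\zeta/4$. A union bound over the net finishes the proof. ∎

Let $\mathcal E$ be the event that $\|c\|^2\le Cn$ and that (b) holds with $U_i=[b_i-\frac34\delta,b_i-\frac14\delta]$. Its probability is at least $1-Ce^{-n/C}$.

**Lemma 4.3.** *On $\mathcal E$, for $n\ge C$, every node with bound $v\le v_0+1$ contains a feasible point of (P1) of value at most $v+C/n$. If $z_k$ is fractional in an optimal solution of its relaxation, then both children obtained by branching on $z_k$ contain such a point.*

*Proof.* Let $G(x)$ be the minimum of $\sum_iz_if_i(t_i)$ over the representations of $x$ allowed in (R1), and take $\lambda$ from Lemma 4.2(a). Let $\bar t_i$ minimize $f_i(t)+\lambda_it$ on $[a_i,b_i]$, with minimum value $-s_i$. Let $\theta$ be the positive part of the $(K+1)$st largest $s_i$.

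A root solution minimizes $\sum_iz_i(f_i(t_i)+\lambda_it_i)$, and this minimum is $-\theta K-\sum_i(s_i-\theta)_+$. By the subgradient inequality for $H$ and strong convexity of $f_i$, every feasible point of (R1) of value $v'$ satisfies

$$v'-v_0\ge\theta(K-e^Tz)+\sum_i\Big[(s_i-\theta)_+-z_i(s_i-\theta)+\frac{q_-}2z_i(t_i-\bar t_i)^2\Big].\tag{4.4}$$

The first term and each bracket are nonnegative, so they vanish at a root solution.

Suppose $\theta>0$. A root solution then has $e^Tz=K$ and $\sum_iz_i\bar t_i\le n$. So some $i$ with $z_i>0$ has $\bar t_i\le n/K<b_i$. For this index $c_i-\lambda_i\le q_i\bar t_i$, and hence $\theta\le s_i\le q_i\bar t_i^2/2$. In all cases, therefore, $\theta\le\frac12q_+(n/K)^2$.

For $i\in\Gamma(\lambda)$, condition (A1) now gives

$$\bar t_i\in[a_i+\delta/4,\ b_i-\delta/4],\qquad s_i=\tfrac12q_i\bar t_i^2\ge\theta+q_-\delta^2/32.\tag{4.5}$$

Take an optimal solution of the node. With $t$ and $Ax$ held fixed, the relaxation is a linear program in $z$ with $m+1$ rows. So $z$ is a convex combination of optimal vertices, each with at most $m+1$ fractional entries. If $z_k$ is fractional, one of these vertices has $z_k>0$ and one has $z_k<1$. Replace $z$ by the first for the child $z_k=1$, and by the second for the child $z_k=0$.

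Round the fractional entries to obtain an integral $\hat z\in Z$ in the required child. If $e^Tz=K$, the fractional entries have an integer sum, and we preserve it. If $e^Tz<K$, we round down all of them except possibly $z_k$.

By (4.4) and (4.5), all but $C$ indices of $\Gamma(\lambda)$ have $z_i\ge\frac12$ and $|t_i-\bar t_i|\le\delta/8$. Let $\Gamma'$ consist of those among them with $z_i=1$, which excludes at most $m+1$ more. For large $n$, (A2) gives $W=\sum_{i\in\Gamma'}A_iA_i^T\succeq\frac p2I$. Define

$$g=\sum_i(\hat z_i-z_i)t_iA_i,\qquad u_i=-A_i^TW^{-1}g\quad(i\in\Gamma'),$$

and $u_i=0$ elsewhere. Then $Au=-g$ and $\|u\|^2=g^TW^{-1}g\le C/n$.

Along the path $(z+s(\hat z-z),\,t+su)$, the vector $Ax$ is constant. For large $n$ the path is feasible for $0\le s\le1$, and also for small negative $s$. The objective is quadratic in $s$ and is minimized at $s=0$, so its linear coefficient vanishes. Its value at $s=1$ is therefore $v+\frac12\sum_iq_iu_i^2\le v+C/n$. ∎

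**Proof of Theorem 4.1.** Lemma 4.3 at the root gives part 1. Every branched node therefore has bound at most $v^*\le v_0+1$. By the lemma, each leaf of the tree contains a feasible point of value at most $v^*+C/n$.

Points in different leaves have different vectors $z$, and hence different supports. So the tree has at most $\mathcal T=2|\mathcal N(C/n)|$ nodes. Theorem 3.1 with $\varphi=1/(\sigma\sqrt{2\pi})$ gives $\mathbb E\mathcal T\le C$. ∎

### 4.3. The branching order for problem (P2)

For an arbitrary $Q$, a few influential variables can make the root gap much larger than $1/n$. We branch on such variables first. They are identified by a regularized form of the reweighting theorem of Cohen et al. [8].

**Lemma 4.4.** *For each $\alpha\in(0,1]$ there is $w\in(0,1]^n$ such that $\tau_i(w)\le\alpha$ for all $i$, with equality whenever $w_i<1$. At most $d/\alpha$ entries of $w$ are less than $1$.*

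*Proof.* Put $w_i=\exp(y_i)$, and minimize $\log\det M(w)-\alpha\sum_iy_i$ over $y\le0$. A minimizer exists because $\log\det M(w)\ge0$. The partial derivatives are $\tau_i(w)-\alpha$, so the optimality conditions give the first claim. The second follows from (4.3). ∎

This minimization problem is convex, by the Cauchy–Binet formula.

If $K<4d$, use any order. Otherwise let $J$ be the largest integer with $2^{J+1}d\le K/2$. For $0\le j\le J$, let $w^j$ be the weights for $\alpha_j=2^{-j}$, and put

$$I_j=\bigcup_{l\le j}\{i:w^l_i<1\},\qquad I_{J+1}=\{1,\dots,n\}.$$

We have $I_0=\emptyset$ because $\tau_i<1$. For $0\le j\le J$,

$$|I_j|\le K/2,\qquad\alpha_j|I_{j+1}|\le8d/\beta.\tag{4.6}$$

The *leverage order* lists $I_1$ first, then $I_2\setminus I_1$, and so on. It depends only on $Q$ and $K$.

### 4.4. Complexity analysis for problem (P2)

**Theorem 4.5.** *Assume (B1)–(B2), and let $0<\eta<1$. Run Algorithm 1 with the relaxation (4.1), always branching on the next variable in the leverage order. With probability at least $1-\eta$, the number of nodes is at most*

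$$\frac n\eta\exp\Big(C\sqrt{d\,\big(d+\log(n/\eta)\big)}\Big)\ \le\ e^{C'd}\Big(\frac n\eta\Big)^2.$$

*The constants $C,C'$ depend only on $\beta,\Lambda,\sigma,\varphi$.*

Every tree has at most $2^{n+1}$ nodes, so we may assume $K\ge4d$ and $\eta\ge2^{-n}$. Put

$$\ell=d+\log(n/\eta),\qquad v_j=\min\{F(z):z\in Z,\ z\text{ integral on }I_j\}.$$

Thus $v_{J+1}=v^*$. We shall show that $v^*-v_j\le C\alpha_j\ell$. The gap then falls at the same rate as the bound on the number of fixed variables grows, which is what Theorem 3.1 requires.

Since $c^TQ^{-1}c\le2\Lambda n+2\sigma^2\|\gamma\|^2$, we can fix $C_0$ so that $c^TQ^{-1}c\le C_0n$ except with probability $2^{-n}/8$. Put

$$\Theta=C_0/\beta,\qquad L=\sqrt{2+2\Theta},\qquad p=\mathbb P(\sigma|\gamma_1|\ge L+1).$$

Then $\mathbb P(|c_i-s|\ge L+1)\ge p$ for every real $s$. For $\theta\ge0$ define

$$\Psi_\theta(u)=\tfrac12\|u\|^2+\sum_i\Big(\tfrac12(c_i-A_i^Tu)^2-\kappa_i-\theta\Big)_+.$$

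By the minimax theorem,

$$v_0=\max_{\theta\ge0}\Big(-\theta K-\min_u\Psi_\theta(u)\Big).\tag{4.7}$$

We prove three lemmas. The first gives an almost optimal dual point that does not depend on the Gaussian noise.

**Lemma 4.6.** *Fix $\kappa$ and $\theta\in[0,\Theta]$, and let $\bar u_\theta$ minimize $\mathbb E_c\Psi_\theta$. For $s>0$, with probability at least $1-2e^{-s}$,*

$$\Psi_\theta(\bar u_\theta)\le\min_u\Psi_\theta(u)+C(d+s).$$

*Proof.* This is a localization argument of the kind used for convex estimators. We omit the subscript $\theta$. Write

$$\big(\tfrac12t^2-\kappa_i-\theta\big)_+=\tfrac12t^2-\chi_i(t),\qquad\chi_i(t)=\min\{\tfrac12t^2,\kappa_i+\theta\}.$$

The function $\chi_i$ is $L$-Lipschitz. The left side is convex, with second derivative $1$ for $|t|>L$. Hence the Hessian of $\mathbb E\Psi$ is at least $pM(e)$.

Let $\mathcal B=\{v:v^TM(e)v\le R^2\}$, and put

$$\Xi=\sup_{v\in\mathcal B}\big|(\Psi-\mathbb E\Psi)(\bar u+v)-(\Psi-\mathbb E\Psi)(\bar u)\big|.$$

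The matrix $P=M(e)^{-1/2}A$ has operator norm at most $1$ and $\|P\|_F^2\le d$. Gaussian concentration [7, Theorem 5.5] gives

$$\mathbb E\exp(\omega\|P\gamma\|)\le\exp(\omega\sqrt d+\omega^2/2)\qquad(\omega>0).$$

The terms $\frac12t^2$ contribute at most $\sigma R\|P\gamma\|$ to $\Xi$. For the terms $\chi_i$ we use symmetrization and the contraction inequality [16, Theorem 4.12] in the following form. If $\zeta_i$ are independent random $L$-Lipschitz functions with $\zeta_i(0)=0$, and $\epsilon$ is a vector of independent signs, then for $y$ ranging over a bounded set,

$$\mathbb E\exp\Big(\omega\sup_y\Big|\sum_i\big(\zeta_i(y_i)-\mathbb E\zeta_i(y_i)\big)\Big|\Big)\le\mathbb E\exp\big(4\omega L\sup_y|\epsilon^Ty|\big).$$

Take $y=A^Tv$ with $v\in\mathcal B$, and let $\zeta_i$ be the increment of $\chi_i$ at $c_i-A_i^T\bar u$. The last supremum is $R\|P\epsilon\|$. By Jensen's inequality, the right side is at most $\mathbb E\exp(6\omega LR\|P\gamma\|)$. Hence $\Xi\le CR\sqrt{d+s}$ with probability at least $1-2e^{-s}$.

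Choose $R$ to be a large constant times $\sqrt{d+s}$, so that $\Xi<pR^2/2$. Then $\Psi(\bar u+v)>\Psi(\bar u)$ on the boundary of $\mathcal B$. By convexity the minimizer lies in $\bar u+\mathcal B$, and so $\Psi(\bar u)-\min\Psi\le\Xi$. ∎

The second lemma rounds a fractional point while avoiding a given family of binary vectors. Its potential function is modeled on discrepancy algorithms [17], and its variance bound is in the spirit of Bansal [3].

**Lemma 4.7.** *Let $z\in[0,1]^S$ and $V=\sum_iz_i(1-z_i)$. Let $y_i$, $i\in S$, be vectors with $\|y_i\|^2\le\rho$. Let $\mathcal L\subset\mathbb R^S$ be a subspace of codimension at most $r+1$. Let $\mathcal N\subset\{0,1\}^S$ and $\mathcal H=\log(1+|\mathcal N|)$. Then some $z'\in[0,1]^S\cap(z+\mathcal L)$ has at most $2r+1$ fractional entries and satisfies*

$$\Big\|\sum_i(z_i'-z_i)y_i\Big\|^2\le\rho(5V+100\mathcal H),\qquad\|\xi-z'\|_1\ge\tfrac12V-10\mathcal H\quad(\xi\in\mathcal N).$$

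*Proof.* Let $z'$ minimize over $[0,1]^S\cap(z+\mathcal L)$ the function

$$\Phi(z')=\frac1\rho\Big\|\sum_i(z_i'-z_i)y_i\Big\|^2+100\log\Big(1+\sum_{\xi\in\mathcal N}\exp\frac{(2\xi-e)^T(z'-z)}{10}\Big)+5\sum_iz_i'(1-z_i').$$

The Hessian of the first two terms is positive semidefinite, with diagonal entries at most $3$. The Hessian of the third is $-10I$.

Suppose $z'$ has $k\ge2r+2$ fractional entries. The vectors of $\mathcal L$ supported on them form a space of dimension at least $k/2$. By the trace bound, the first Hessian has Rayleigh quotient at most $6$ in some direction of this space. So $\Phi$ has negative curvature in a direction that is feasible with both signs, a contradiction.

All three terms are nonnegative, and $\Phi(z')\le\Phi(z)=5V+100\mathcal H$. This gives the first inequality, and also

$$\|\xi-z\|_1-\|\xi-z'\|_1=(2\xi-e)^T(z'-z)\le\tfrac12V+10\mathcal H.$$

The second inequality follows because $\|\xi-z\|_1\ge V$. ∎

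We now collect the random events. Let $\theta$ range over the multiples of $1/n$ in $[0,\Theta]$, and put

$$\Gamma_\theta=\{i:|c_i-A_i^T\bar u_\theta|\ge L+1\},\qquad B_i^j=\sqrt{w_i^j}\,M(w^j)^{-1/2}A_i.$$

Given $\kappa$, the indicators $\pi_i$ of $i\in\Gamma_\theta$ are independent with means at least $p$. Also

$$\|B_i^j\|^2\le\alpha_j,\qquad\sum_i\|B_i^j\|^2\le d,\qquad\sum_iB_i^j(B_i^j)^T=I-M(w^j)^{-1}.\tag{4.8}$$

Let $E_{\theta,j}=\sum_i(\pi_i-\mathbb E_c\pi_i)B_i^j(B_i^j)^T$.

For an index set $S$, let $\mathcal N_S(\varepsilon)$ consist of the binary fixings of $z_S$ whose bound is within $\varepsilon$ of the least such bound. Condition on $c$ and on the charges outside $S$, and apply Theorem 3.1 to $-\kappa_S$ with $a=1$. This gives

$$\mathbb E|\mathcal N_S(\varepsilon)|\le\exp\big(4\sqrt{\varphi|S|\varepsilon}\big).\tag{4.9}$$

For a suitable $C$, each of the following events fails with probability at most $\eta/8$.

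- **(E1)** $c^TQ^{-1}c\le C_0n$.
- **(E2)** $\Psi_\theta(\bar u_\theta)\le\min\Psi_\theta+C\ell$ for every grid point $\theta$.
- **(E3)** $\|E_{\theta,j}\|_F^2\le C\alpha_j\ell$ for every grid point $\theta$ and every $j\le J$.
- **(E4)** $\log(1+|\mathcal N_{I_{j+1}}(\varepsilon)|)\le C\sqrt{d\varepsilon/\alpha_j}+C\ell$ for every $j\le J$ and every $\varepsilon\ge\alpha_j$.

Event (E2) follows from Lemma 4.6 and a union bound.

For (E3), (4.8) gives $\mathbb E\|E_{\theta,j}\|_F^2\le\alpha_jd$. The norm $\|E_{\theta,j}\|_F$ is a convex function of $\pi$. It is $\sqrt{\alpha_j}$-Lipschitz, because the matrix with entries $\langle B_i^j,B_k^j\rangle^2$ has row sums at most $\alpha_j$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [7, Theorem 6.10]. A union bound gives (E3).

For (E4), use (4.6), (4.9) and Markov's inequality at $\varepsilon=2^k\alpha_j$, $k\ge0$, with failure probability $\eta2^{-k}/(16n)$. Intermediate values of $\varepsilon$ follow by monotonicity.

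**Lemma 4.8.** *If (E1)–(E4) hold, then $v^*-v_j\le C\alpha_j\ell$ for $0\le j\le J$.*

*Proof.* Fix $j$, and write $\alpha,w,B_i$ for $\alpha_j,w^j,B_i^j$. Let $z$ attain $v_j$, let $t=t(z)$, and let $T$ be the set of its fractional indices. Then $T\cap I_j=\emptyset$, so $w_i=1$ on $T$. Put $\ell'=\ell+v_j-v_0$.

*Step 1: the multiplier is bounded.* With $z_{I_j}$ fixed, $z$ solves a convex program. Let $\theta'\ge0$ be the multiplier of $e^Tz\le K$. For $i\notin I_j$ with $z_i>0$ we have $t_i^2/2\ge\kappa_i+\theta'$, with equality on $T$. If $\theta'>0$, then $e^Tz=K$, and (4.6) gives $\sum_{i\notin I_j}z_i\ge K/2$. By (4.3) and (E1), $\theta'\le\Theta$. Thus

$$\kappa_i-\tfrac12t_i^2=-\theta',\qquad|t_i|\le L\qquad(i\in T).\tag{4.10}$$

*Step 2: most of $\Gamma_\theta$ is selected.* We have $\Psi_\theta\ge0$ and $v_0\ge-C_0n/2$, so a maximizer in (4.7) is at most $\Theta$. Rounding it down to a grid point $\theta$ changes the maximized expression by at most $1$. With $\bar u=\bar u_\theta$, (E2) gives

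$$F(z)+\Psi_\theta(\bar u)+\theta K\le C\ell'.$$

Put $\bar t_i=c_i-A_i^T\bar u$ and $s_i=\bar t_i^2/2-\kappa_i-\theta$. By (4.1), the left side equals

$$\theta(K-e^Tz)+\tfrac12\|u(z)-\bar u\|^2+\sum_i\Big[(s_i)_+-z_is_i+\tfrac12z_i(t_i-\bar t_i)^2\Big].$$

Every term is nonnegative. For $i\in\Gamma_\theta$ we have $s_i\ge\frac12$. If also $i\in T$, then $|t_i-\bar t_i|\ge1$ by (4.10). So each $i\in\Gamma_\theta$ with $z_i<1$ contributes at least $\frac12$, and there are at most $C\ell'$ such indices.

*Step 3: few directions are weak.* Let $E'$ be the sum of $B_iB_i^T$ over these indices, so that $\operatorname{tr}E'\le C\alpha\ell'$. Let $\lfloor z\rfloor$ denote the entrywise floor. Since $w\le e$, (4.8) gives

$$W:=M(w)^{-1/2}M(\lfloor z\rfloor)M(w)^{-1/2}\succeq M(w)^{-1}+\sum_i\pi_iB_iB_i^T-E'\succeq pI+E_{\theta,j}-E'.$$

At most $C\alpha\ell$ eigenvalues of $E_{\theta,j}$ are below $-p/4$, by (E3). At most $C\alpha\ell'$ eigenvalues of $E'$ exceed $p/4$. Let $U$ be spanned by the eigenvectors of $W$ with eigenvalue below $p/2$. Then

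$$r:=\dim U\le C\alpha\ell'.$$

For $z'\in[0,1]^n$ agreeing with $z$ outside $T$, put $y(z')=\sum_{i\in T}(z_i'-z_i)t_iB_i$. We have $M(z')\succeq M(\lfloor z\rfloor)$. If $y(z')\perp U$, then (4.2) and (4.10) give

$$F(z')\le v_j-\theta'e^T(z'-z)+\|y(z')\|^2/p.\tag{4.11}$$

*Step 4: rounding the next block.* Let $S=T\cap I_{j+1}$ and $V=\sum_{i\in S}z_i(1-z_i)$. Put $\varepsilon=C_1\alpha(V+\ell')$, where $C_1\ge1$ is chosen below. Apply Lemma 4.7 with the following data:

- $y_i=t_iB_i$ and $\rho=L^2\alpha$;
- $\mathcal L=\{\Delta\in\mathbb R^S:e^T\Delta=0,\ \sum_i\Delta_iy_i\perp U\}$;
- $\mathcal N$ is the set of restrictions to $S$ of the members of $\mathcal N_{I_{j+1}}(\varepsilon)$.

By (E4) and $d\le\ell'$,

$$\mathcal H\le C\sqrt{C_1\ell'(V+\ell')}.\tag{4.12}$$

Extend the resulting $z'$ by $z$ outside $S$. We claim that some $\hat z\in Z$ is integral on $I_{j+1}$, differs from $z'$ in at most $4r+3$ entries of $S$, and satisfies

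$$F(\hat z)\le v_j+C\big(\|y(z')\|^2+r+\alpha\big).\tag{4.13}$$

Suppose first that $r=0$. At most one entry $z_k'$ with $k\in S$ is fractional. If there is one, set it to zero. If also $\theta'>0$, then $z_k'+\sum_{i\in T\setminus S}z_i$ is an integer not exceeding $|T\setminus S|$. We can therefore restore the sum by raising entries in $T\setminus S$. These changes move $y$ by at most $2L\sqrt\alpha$, and (4.11) gives (4.13).

Now suppose $r\ge1$. Round up the at most $2r+1$ fractional entries in $S$. Since $\partial F/\partial z_i\le1$, this costs at most $2r+1$. While the current vector $\tilde z$ has $e^T\tilde z>K$, proceed as follows.

By (4.3), the indices with $\tau_i(\tilde z)\le\frac12$ carry mass at least $K-2d\ge K/2$. Again by (4.3), one of them has $\tilde z_i>0$ and $t_i(\tilde z)^2\le2\Theta$. Set this entry to zero. By (4.2) and the Sherman–Morrison formula, $F$ increases by at most

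$$\frac{\tilde z_i\,t_i(\tilde z)^2}{2(1-\tau_i(\tilde z))}\le2\Theta\tilde z_i.$$

The total mass removed is at most $2r+2$, and each removed entry of $I_{j+1}$ has mass $1$. Together with (4.11) for $z'$, this proves the claim.

*Step 5: the variance is small.* Lemma 4.7, (4.12) and (4.13) give

$$F(\hat z)\le v_j+C\sqrt{C_1}\,\alpha(V+\ell'),$$

with $C$ independent of $C_1$. Fix $C_1$ so large that the right side is at most $v_j+\varepsilon$. Then

$$v_{j+1}\le F(\hat z)\le v_j+\varepsilon\le v_{j+1}+\varepsilon,$$

so $\hat z_S\in\mathcal N$. The second inequality of Lemma 4.7 now yields

$$V\le2(4r+3)+20\mathcal H\le C\ell'+C\sqrt{\ell'(V+\ell')}.$$

Hence $V\le C\ell'$, and

$$v_{j+1}-v_j\le C\alpha_j(\ell+v_j-v_0).\tag{4.14}$$

The product $\prod_j(1+C2^{-j})$ converges, so (4.14) implies $\ell+v_j-v_0\le C\ell$ for all $j$. Summing (4.14) from $j$ to $J$ proves the lemma. ∎

**Proof of Theorem 4.5.** Events (E1)–(E4) hold with probability at least $1-\eta/2$. Let $S_k$ be the first $k$ indices in the order, where $0\le k<n$. Choose $j$ with $|I_j|\le k<|I_{j+1}|$. Every fixing of $z_{S_k}$ has bound at least $v_j$. By Lemma 4.8, a node branched at depth $k$ has bound at most $v_j+C\alpha_j\ell$. It therefore belongs to $\mathcal N_{S_k}(C\alpha_j\ell)$.

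The set $S_k$ and the tolerance are deterministic. By (4.6) and (4.9), this family has expected size at most $\exp(C\sqrt{d\ell})$. Sum over $k$ and apply Markov's inequality with failure probability $\eta/2$. Each branching creates two nodes, so the first bound follows. The second follows from

$$C\sqrt{d\ell}\le(C+C^2/4)d+\log(n/\eta).\qquad∎$$

## 5. Lower bounds

This section concerns any tree that certifies optimality by fixing entries of $z$ and solving the stated relaxation, without cuts. In such a tree, every node with bound below $v^*$ must be branched.

### 5.1. The standard formulation of the portfolio problem

The standard formulation, used as a benchmark in [2], keeps the objective of (P1) and imposes $a_iz_i\le x_i\le b_iz_i$ and $z\in Z$.

**Theorem 5.1.** *Assume (A1)–(A4) and $n\ge C$. With probability at least $1-Ce^{-n/C}$, every such tree for the standard formulation has at least $2^{n/C}$ nodes.*

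*Proof.* Assume $\|c\|^2\le Cn$ and the event of Lemma 4.2(b) with $U_i=[a/3,2a/3]$. The root relaxation minimizes the objective over $\bar Y$. Let $\bar x$ be its solution and $\bar v$ its value. By (A1) and (A3), every $x\ge0$ with $H(x)<\infty$ satisfies

$$\sum_ix_i/b_i\le\frac n{n/K+\delta}\le K-n\delta/b^2.\tag{5.1}$$

So the cardinality row is inactive. With $\lambda$ from Lemma 4.2(a), $\bar x_i$ is the projection of $(c_i-\lambda_i)/q_i$ onto $[0,b_i]$. Taking traces in part (b), at least $pn/\nu$ entries of $\bar x$ lie in $[a/3,2a/3]$. Strong convexity gives $v^*\ge\bar v+n/C$.

Consider a node that fixes a set $T$ of $k$ variables, where $k/n$ is at most a small constant. Put $s=2kb\nu/(\delta n)$ and $x'=(1-s)\bar x+sx^\circ$. Then $s\delta\le x_i'\le b_i-s\delta$, and $x'$ has value at most $\bar v+Ck$.

Overwrite the entries in $T$ by $0$ or $a_i$, as the node requires. This changes $Ax'$ by a vector $g$ with $\|g\|\le kb\sqrt{\nu/n}$. The matrix $W=\sum_{i\notin T}A_iA_i^T$ satisfies $W\succeq\frac12I$. Adding $-A_i^TW^{-1}g$ to each entry $i\notin T$ restores $Ax'$ and moves each of these entries by at most $s\delta$.

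By (5.1), the resulting $x$ is feasible for the node, with $z_i=x_i/b_i$ outside $T$. Moreover $\|x-x'\|\le C\sqrt k$, and $\sum_if_i$ is $C\sqrt n$-Lipschitz on the box. So the node has bound at most $\bar v+C\sqrt{kn}$. This is below $v^*$ whenever $k\le n/C'$, and the tree is complete up to that depth. ∎

### 5.2. The dependence on the effective dimension

**Theorem 5.2.** *Fix $\sigma>0$. For all $n\ge2N$ there is an instance of (P2) with $d\le N+1$ that satisfies (B1)–(B2) with $\beta=1$ and $\Lambda=\varphi=2$, and has the following property. With probability tending to $1$ as $N\to\infty$, every such tree for the relaxation (4.1) has at least $2^{N/C}$ nodes.*

*Proof.* Let row $l$ of $A$, for $l\le N$, have entries $20$ in positions $2l-1$ and $2l$, and zeros elsewhere. Take $K=n$, $\bar c=2A^Te$, and $\kappa_i$ uniform on $[\frac12,1]$. Then $\bar c^TQ^{-1}\bar c\le4N$.

The problem splits into $N$ pairs and $n-2N$ single variables, and the single variables have no gap. Up to a constant, the objective of pair $l$ is

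$$\tfrac12\|x\|^2+\tfrac12\big(20(x_1+x_2)-2\big)^2-\sigma\gamma_{(l)}^Tx+\kappa^Tz.$$

Suppose $\sigma\|\gamma_{(l)}\|\le0.1$. The integer optimum of the pair is then at least $0.49$, while $x=z=(0.1,0)$ has relaxed value at most $0.16$. By the law of large numbers, with probability tending to $1$ we have $v^*-v_0\ge N/C$ and $\sum_l\|\gamma_{(l)}\|^4\le CN$.

Any fixing within pair $l$ raises its relaxed value by at most $4+\sigma^2\|\gamma_{(l)}\|^2/2$, as the point $x=0$ shows. Consider a node that fixes $k$ paired variables, and fixes single variables only at their optimal values. By the Cauchy–Schwarz inequality, its bound is at most $v_0+C\sqrt{kN}$. All such nodes with $k\le N/C'$ must be branched, which gives the claim. ∎

## 6. Conclusion

With random linear costs and a cardinality bound proportional to $n$, the size of the perspective tree is governed mainly by the coupling between the variables. For semicontinuous factor models satisfying (A1)–(A4), the tree stays bounded in probability as $n$ grows, while the standard formulation needs exponentially many nodes. For subset selection satisfying (B1)–(B2), with any Hessian $Q\succeq I$, the tree is polynomial in $n$ and singly exponential in the effective dimension.

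We have not extended the second bound to long-only semicontinuous variables or to $K=o(n)$. In both cases the selected variables need not include a random constant fraction of all variables, which Step 3 of Lemma 4.8 uses.
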